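# Two-Sided Expansions of HSIC and the Price of the Gaussian Kernel in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert-Schmidt independence criterion (HSIC) is a standard tool for testing whether two random vectors are independent. Zhang, Zhang and Zhou (2023) found its leading term in high dimensions when all lower-order dependence vanishes. In their expansion the kernel enters only through a constant, and the remainder can exceed the leading term. In this work, we expand HSIC to every order, with conditions on the marginal distributions only. We first show that, for the Laplacian kernel, the distance correlation and every other mixture of infinitely many Gaussian scales, the expansion is bounded above and below by the same sum of squared covariances. At all polynomial sample sizes, this gives a necessary and sufficient condition for consistency, and these kernels detect every alternative that any other scale mixture detects. Then we show that the Gaussian kernel, and every finite mixture of Gaussian kernels, can need polynomially more observations. When one dimension is fixed or the two dimensions are comparable, we determine the worst-case exponent exactly at every polynomial signal strength. The loss already occurs with standard normal marginals.

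## 1 Introduction

Consider random vectors $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$, and the task of deciding from $n$ observations whether they are independent. Two statistics widely used for this task are the distance correlation (Székely et al., 2007) and the Hilbert-Schmidt independence criterion (HSIC, Gretton et al., 2007). The first is a special case of the second (Sejdinovic et al., 2013), so choosing between them amounts to choosing a kernel.

Both tests lose power as the dimensions grow (Ramdas et al., 2015). Zhu et al. (2020) showed that they reduce to sums of squared componentwise covariances when $p$ and $q$ are much larger than $n$. Gao et al. (2021) exhibited a purely nonlinear alternative that the distance correlation detects when $p=q=o(n^{1/2})$. For jointly normal vectors, Han & Shen (2021) obtained the exact asymptotic power and found it to be the same for a wide range of kernels and bandwidths. For the two-sample problem, Yan & Zhang (2023) used Taylor expansions of high order, under a model with independent latent coordinates, to relate the detectable moments to the sample size.

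The closest work is Zhang et al. (2023). Their Theorem 2 shows that $n^{1/2}\mathrm{hCorr}^2(\mathbf x,\mathbf y)\to\infty$ suffices for consistency, where $\mathrm{hCorr}^2$ is the normalized HSIC. Their Theorem 3 then expands HSIC. For fixed $q$, it assumes that no polynomial in $\mathbf x$ of degree below $s$ is mean dependent on $\mathbf y$, and identifies HSIC up to $o(p^{-s\kappa_{\mathbf x}/2})$. Here $\kappa_{\mathbf x}$ reflects the dependence within $\mathbf x$. This does not determine the size of HSIC. For standard normal $\mathbf x$ and $s=1$, the leading term is $O(p^{-1})$, while the remainder is only known to be $o(p^{-1/2})$. Nor does it separate kernels, because a change of the kernel for $\mathbf x$ only multiplies the leading term by a constant.

In this paper, we determine the size of HSIC up to constant factors and an error of arbitrarily high polynomial order. As an illustration, let $\mathbf x$ and $\mathbf y$ each be $N(\mathbf 0,\mathbf I_p)$, with an arbitrary joint distribution. Let the bandwidths be $p^{1/2}$, and let $n$ be at most polynomial in $p$. We obtain the following conclusions.

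- The Laplacian kernel, the rational quadratic kernel and the distance correlation detect exactly the same alternatives. These are described by finitely many polynomial covariances, and they include every alternative that the Gaussian kernel detects.
- If these kernels need $p^{1+\beta}$ observations, then the Gaussian kernel needs at most $p^{1+2\beta}$ for $0\le\beta<1$, and at most $p^{1+\beta+\lfloor\beta\rfloor}$ for $\beta\ge1$. Both orders are attained.

Our contributions are as follows.

1. We extend the expansion of Zhang et al. (2023) to every order, remove its vanishing-moment hypothesis, and prove matching upper and lower bounds (Theorem 1).
2. We obtain an explicit condition that is necessary and sufficient for consistency (Corollary 1).
3. For any two kernels in our class, we find the largest power of the dimension by which the required sample size of one can exceed that of the other (Theorems 2 and 3). In particular, the irrelevance of the kernel for jointly normal data does not extend to data with normal marginals, even at the level of rates.

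Section 2 fixes the notation and the class of kernels. Section 3 states the assumptions and reduces consistency to a population quantity. Section 4 contains the main results, Section 5 describes the extremal alternatives, and Section 6 concludes. All proofs are in the Supplement.

## 2 Preliminaries

Let $K$ and $L$ be kernels for $\mathbf x$ and $\mathbf y$, and let $(\mathbf x_i,\mathbf y_i)$ be independent copies of $(\mathbf x,\mathbf y)$. The doubly centered version of $K=K(\mathbf x_1,\mathbf x_2)$ is
$$H_{\mathbf x}(\mathbf x_1,\mathbf x_2)=K-E(K\mid\mathbf x_1)-E(K\mid\mathbf x_2)+EK,$$
and $H_{\mathbf y}$ is obtained from $L$ in the same way. Then $\mathrm{HSIC}(\mathbf x,\mathbf y)=E\{H_{\mathbf x}(\mathbf x_1,\mathbf x_2)H_{\mathbf y}(\mathbf y_1,\mathbf y_2)\}$, and
$$\mathrm{hCorr}^2(\mathbf x,\mathbf y)=\frac{\mathrm{HSIC}(\mathbf x,\mathbf y)}{\{\mathrm{HSIC}(\mathbf x,\mathbf x)\,\mathrm{HSIC}(\mathbf y,\mathbf y)\}^{1/2}}.\tag{1}$$

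Let $\mathbf z\in\mathbb R^d$ stand for either vector. We take $E\mathbf z=\mathbf 0$ and write $\mathbf z^*=\mathbf z/\gamma_{\mathbf z}$ for a deterministic bandwidth $\gamma_{\mathbf z}$. We consider $K(\mathbf x_1,\mathbf x_2)=k_0(\|\mathbf x_1^*-\mathbf x_2^*\|^2)$ with
$$k_0(t)=k_0(0)-\int_{(0,\infty)}(1-e^{-ut})\,\nu(du),\qquad 0<\int\min(1,u)\,\nu(du)<\infty,\tag{2}$$
where $\nu$ is a positive measure. The profile of $L$ is denoted by $l_0$. By Schoenberg (1938), every continuous nonconstant profile that is positive definite in all dimensions has the form (2) with $\nu$ finite. Allowing infinite $\nu$ also covers $k_0(t)=-t^{1/2}$, which gives the distance correlation.

We call the number $J\in\{1,2,\ldots,\infty\}$ of points in the support of $\nu$ the *number of scales* of the kernel. The Gaussian kernel has $J=1$, and a sum of Gaussian kernels has one scale for each bandwidth. The Laplacian, rational quadratic, Matérn and distance kernels have $J=\infty$.

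For these kernels $H_{\mathbf y}$ is positive semidefinite. Hence $H_{\mathbf y}(\mathbf y_1,\mathbf y_2)=\langle\psi(\mathbf y_1),\psi(\mathbf y_2)\rangle$ for a map $\psi$ into a separable Hilbert space, with $E\psi(\mathbf y)=0$. We write $\mathrm{cov}(U,V)=E\{(U-EU)\otimes(V-EV)\}$, and $\|\cdot\|$ denotes the Euclidean, Frobenius or Hilbert-Schmidt norm. The measure of conditional mean dependence in Zhang et al. (2023) is
$$\mathrm{MD}^2(U\mid\mathbf y)=\|\mathrm{cov}\{U,\psi(\mathbf y)\}\|^2 .$$
The $c$-th Kronecker power of $\mathbf z$ is $\mathbf z^{\otimes c}$, with $\mathbf z^{\otimes0}=1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to all large dimensions. Their constants may depend on the kernels, on fixed parameters such as the order of an expansion, and on the constants in the hypotheses, but not otherwise on the joint distribution.

## 3 Asymptotic Properties in High Dimensions

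Write $K_{ij}=K(\mathbf x_i,\mathbf x_j)$ and $L_{ij}=L(\mathbf y_i,\mathbf y_j)$. The unbiased estimator $\mathrm{HSIC}_n(\mathbf x,\mathbf y)$ is the average of $K_{ij}L_{ij}-2K_{ij}L_{ik}+K_{ij}L_{kl}$ over distinct indices $i,j,k,l\le n$. Substituting these estimators into (1) gives $\mathrm{hCorr}_n^2$. The test compares
$$T_n=2^{-1/2}n\,\mathrm{hCorr}_n^2(\mathbf x,\mathbf y)$$
with a normal quantile; see Theorem 1 of Zhang et al. (2023) for its null distribution. We call the test *consistent* if $T_n\to\infty$ in probability, that is, if its power tends to one at every level.

Throughout, $p\to\infty$, and $q$ is either fixed or tends to infinity. Let
$$r_{\mathbf z}=\|\mathbf z^*\|^2-E\|\mathbf z^*\|^2 .$$
On each vector whose dimension diverges, we impose the following assumptions.

**(A1)** For some $\kappa_{\mathbf z}\in(0,1]$ and $D_{\mathbf z}=d^{\kappa_{\mathbf z}}$, we have $E(\mathbf z_1^{*\mathrm T}\mathbf z_2^*)^2\asymp D_{\mathbf z}^{-1}$, and $Er_{\mathbf z}^{2k}+E(\mathbf z_1^{*\mathrm T}\mathbf z_2^*)^{2k}=O(D_{\mathbf z}^{-k})$ for every integer $k\ge1$.

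**(A2)** The profile has the form (2), with a fixed measure $\nu_{\mathbf z}$ having $J_{\mathbf z}$ scales, and $E\|\mathbf z^*\|^2\asymp1$.

Assumption (A1) is the moment condition of Zhang et al. (2023), with most of its lower bounds dropped. Assumption (A2) asks that the bandwidth have the order of a typical interpoint distance, as in the median heuristic. The restriction $\kappa_{\mathbf z}\le1$ is then automatic. A normal vector with covariance eigenvalues bounded away from zero and infinity satisfies (A1) with $\kappa_{\mathbf z}=1$ when $\gamma_{\mathbf z}^2\asymp d$.

When $q$ is fixed, $L$ need not have the form (2). We only require a representation by $\psi$ as above, $E\|\psi(\mathbf y)\|^4=O(1)$, and $\mathrm{HSIC}(\mathbf y,\mathbf y)\asymp1$. In this case we set $D_{\mathbf y}=1$. In both cases we put
$$n_0=(D_{\mathbf x}D_{\mathbf y})^{1/2}.$$

**Proposition 1.** *Under (A1) and (A2), $\mathrm{hCorr}^2(\mathbf x,\mathbf y)\asymp n_0\,\mathrm{HSIC}(\mathbf x,\mathbf y)$, and the test is consistent if and only if $n\,\mathrm{hCorr}^2(\mathbf x,\mathbf y)\to\infty$.*

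The first statement is essentially Proposition 1 of Zhang et al. (2023). The second was proved for jointly normal vectors by Han & Shen (2021). Here it follows from the familiar device of bounding the variance of the first Hoeffding projection by the signal, as in Albert et al. (2022). We use it only to translate population results into sample sizes. It justifies calling $1/\mathrm{hCorr}^2(\mathbf x,\mathbf y)$ the *critical sample size*.

## 4 Statistical Insights in High Dimensions

We first expand HSIC. Both $r_{\mathbf z}$ and $\mathbf z_1^{*\mathrm T}\mathbf z_2^*$ are $O_p(D_{\mathbf z}^{-1/2})$, so we count $r_{\mathbf z}$ as having degree one, although it is quadratic in $\mathbf z$. For $m\ge1$ and nonnegative integers $a,b,c$, let
$$\mathcal I_m=\{(a,c):1\le a+c\le m\},\qquad \mathcal T_m=\{(a,b,c):(a,c)\in\mathcal I_m,\ (b,c)\in\mathcal I_m\}.$$
Let $\mathbf P_m(\mathbf z)$ be the vector that stacks $r_{\mathbf z}^a\,\mathbf z^{*\otimes c}$ over $(a,c)\in\mathcal I_m$. Define
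$$w^{\mathbf x}_{abc}=\frac{(-2)^c\,k_0^{(a+b+c)}(2E\|\mathbf x^*\|^2)}{a!\,b!\,c!},$$
and define $w^{\mathbf y}_{abc}$ from $l_0$ in the same way. Finally, let
$$\mathbf C_{a,c}=\mathrm{cov}\{r_{\mathbf x}^a\mathbf x^{*\otimes c},\psi(\mathbf y)\},\qquad \mathbf C_{a,c}^{a',c'}=\mathrm{cov}(r_{\mathbf x}^a\mathbf x^{*\otimes c},\,r_{\mathbf y}^{a'}\mathbf y^{*\otimes c'}).$$

**Theorem 1.** *Assume (A1) and (A2), and fix $m\ge1$. The following hold for every joint distribution of $(\mathbf x,\mathbf y)$.*

1. *Whether $q$ is fixed or diverges, $\mathrm{HSIC}(\mathbf x,\mathbf y)=Q_m+O(n_0^{-1}D_{\mathbf x}^{-m/2})$, where*
$$Q_m=\sum_{(a,b,c)\in\mathcal T_m}w^{\mathbf x}_{abc}\,\langle\mathbf C_{a,c},\mathbf C_{b,c}\rangle .$$
*We have $0\le Q_m\lesssim\mathrm{MD}^2\{\mathbf P_m(\mathbf x)\mid\mathbf y\}$. If $J_{\mathbf x}\ge m$, then*
$$Q_m\asymp\mathrm{MD}^2\{\mathbf P_m(\mathbf x)\mid\mathbf y\}.$$

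2. *If $q\to\infty$, then $\mathrm{HSIC}(\mathbf x,\mathbf y)=Q_m^*+O\{n_0^{-1}(D_{\mathbf x}^{-m/2}+D_{\mathbf y}^{-m/2})\}$, where*
$$Q_m^*=\sum_{(a,b,c)\in\mathcal T_m}\ \sum_{(a',b',c')\in\mathcal T_m}w^{\mathbf x}_{abc}\,w^{\mathbf y}_{a'b'c'}\,\langle\mathbf C_{a,c}^{a',c'},\mathbf C_{b,c}^{b',c'}\rangle .$$
*We have $0\le Q_m^*\lesssim\|\mathrm{cov}\{\mathbf P_m(\mathbf x),\mathbf P_m(\mathbf y)\}\|^2$. If $\min(J_{\mathbf x},J_{\mathbf y})\ge m$, then*
$$Q_m^*\asymp\|\mathrm{cov}\{\mathbf P_m(\mathbf x),\mathbf P_m(\mathbf y)\}\|^2 .$$

To recover the first expansion in Theorem 3 of Zhang et al. (2023), let $q$ be fixed, suppose that $E(\mathbf x^{\otimes t}\mid\mathbf y)=E\mathbf x^{\otimes t}$ for $t<s$, and take $m=s$. Then $\mathbf C_{a,c}=0$ for $2a+c<s$, and the terms with $a+b+c>s$ are $O(D_{\mathbf x}^{-(s+1)/2})$. Only the terms with $a=b$ and $2a+c=s$ remain, and they form the leading term of that theorem. When $\log p\asymp\log q$, its second expansion follows likewise from part 2 with $m$ large.

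Taylor expansion of an isotropic kernel in high dimensions is standard; see El Karoui (2010) and the works cited in Section 1. Grouping the terms by powers of the inner product also appears in Donhauser et al. (2021). The essential addition in Theorem 1 is the lower bound. The terms of $Q_m$ have both signs, and the theorem says that they cannot cancel if the kernel has enough scales.

To state the resulting criterion, let $\mathbf F_m(\mathbf z)=\mathbf P_m(\mathbf z)$ if $J_{\mathbf z}\ge m$. If $J_{\mathbf z}<m$, let $\mathbf F_m(\mathbf z)$ stack $\exp(-u\|\mathbf z^*\|^2)\,\mathbf z^{*\otimes c}$ over the atoms $u$ of $\nu_{\mathbf z}$ and $0\le c\le m$.

**Corollary 1.** *Assume (A1), (A2) and $n=O(D_{\mathbf x}^{m/2})$. Then the test is consistent if and only if*
$$n\,n_0\,\mathrm{MD}^2\{\mathbf F_m(\mathbf x)\mid\mathbf y\}\to\infty .$$
*If also $q\to\infty$ and $n=O(D_{\mathbf y}^{m/2})$, then it is consistent if and only if*
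$$n\,n_0\,\|\mathrm{cov}\{\mathbf F_m(\mathbf x),\mathbf F_m(\mathbf y)\}\|^2\to\infty .$$

With infinitely many scales, $\mathbf F_m$ does not involve the profile of the kernel. With finitely many, it does, and we now ask how much this matters. We compare two measures $\nu$ and $\widetilde\nu$ in (2), used with the same bandwidths. This includes a change of bandwidth by a constant factor, which only rescales the measure. We consider two regimes.

**(R1)** The dimension $q$ is fixed. The two tests use $\nu$ and $\widetilde\nu$ for $\mathbf x$, and share the kernel $L$.

**(R2)** We have $p\asymp q$ and $\kappa_{\mathbf y}=\kappa_{\mathbf x}$. One test uses $\nu$ for both vectors, and the other uses $\widetilde\nu$ for both.

Write $\kappa=\kappa_{\mathbf x}$, so that $n_0=p^{\kappa/2}$ in (R1) and $n_0\asymp p^\kappa$ in (R2). Let $N(\nu)$ and $N(\widetilde\nu)$ be the two critical sample sizes, and let $J$ be the number of scales of $\nu$. We need one more assumption on each vector of diverging dimension. The normal vectors described in Section 3 satisfy it.

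**(A3)** The largest eigenvalue of the covariance matrix of $\mathbf z^*$ is $O(D_{\mathbf z}^{-1})$.

**Theorem 2.** *Assume (A1)–(A3) in regime (R1) or (R2), and suppose that $N(\widetilde\nu)\lesssim n_0\,p^{\kappa\beta}$ for some $\beta\ge0$.*

1. *If $J=\infty$ or $\mathrm{supp}\,\widetilde\nu\subseteq\mathrm{supp}\,\nu$, then $N(\nu)\lesssim N(\widetilde\nu)$.*

2. *Otherwise, $N(\nu)\lesssim p^{\lambda(\beta)}N(\widetilde\nu)$, where*
$$\lambda(\beta)=\begin{cases}\kappa\beta&\text{in (R2) when }J=1\text{ and }\beta<1,\\ \lfloor\beta/J\rfloor&\text{in all other cases.}\end{cases}\tag{3}$$

The next theorem shows that (3) cannot be lowered for any pair of kernels or any $\beta$.

**Theorem 3.** *Let $J<\infty$ and $\mathrm{supp}\,\widetilde\nu\not\subseteq\mathrm{supp}\,\nu$. For every $\kappa\in(0,1]$, every $\beta\ge0$ and each of the two regimes, there is a sequence of joint distributions satisfying (A1)–(A3) with*
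$$N(\widetilde\nu)\asymp n_0\,p^{\kappa\beta}\qquad\text{and}\qquad N(\nu)\asymp p^{\lambda(\beta)}N(\widetilde\nu).$$
*In (R1), $\mathbf y$ may have any fixed distribution allowed in Section 3. In (R2), $q=p$, and $\mathbf y$ has the same distribution and bandwidth as $\mathbf x$. If $\kappa=1$, we may take $\mathbf x\sim N(\mathbf 0,\mathbf I_p)$, with any bandwidths for which $\gamma_{\mathbf x}^2/p$ has a finite positive limit.*

Theorems 2 and 3 classify the kernels completely in these regimes. At polynomial sample sizes, $\nu$ detects everything that $\widetilde\nu$ detects if and only if the support of $\nu$ is infinite or contains that of $\widetilde\nu$. Thus the kernels with infinitely many scales form a single best class, and the Gaussian kernel lies strictly below it. Two Gaussian kernels whose bandwidths differ by a fixed factor are incomparable.

The staircase in (3) has a simple origin. A kernel with $J$ scales supplies $J$ radial weights $e^{-ur_{\mathbf x}}$, which can imitate $J$ successive powers of $r_{\mathbf x}$. Further powers must be recovered from traces of higher Kronecker powers of $\mathbf x^*$. Each trace supplies $J$ more powers and costs a factor $p$.

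## 5 Examples

We describe the alternatives behind Theorem 3 for standard normal $\mathbf x$. Let $u_1,\ldots,u_J$ be the scales of $\nu$, and let $R=\|\mathbf x^*\|$.

**Example 1.** Let $(\mathbf x,\mathbf y)$ have density $1+\eta f(R)G(\mathbf y)$ with respect to the product of its marginals, where $f$ and $G$ are bounded and centered. We choose $f$ orthogonal to $R^{2i}\exp(-u_jR^2)$ for all $i<I$ and $j\le J$. The kernel $\nu$ can then see the dependence only after $I$ traces, whereas any other scale sees it directly. The loss is $p^I$.

**Example 2.** Let $p=q$ and $J=1$. We give the directions of $\mathbf x$ and $\mathbf y$ a correlation $\delta\gtrsim p^{-1/2}$, and then multiply $\mathbf y$ by a random sign with conditional mean $f(R)$. We choose $f$ orthogonal to $R\exp(-u_1R^2)$. The Laplacian kernel sees a signal of first order in $\delta$ and has critical sample size $p/\delta^2$. For the Gaussian kernel this signal cancels, and the critical sample size is $p/\delta^4$.

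Table 1 lists some values given by Theorems 2 and 3.

Table 1: The worst-case critical sample size of a kernel with $J$ scales, when that of the Laplacian kernel has order $n_0p^\beta$ and $\kappa=1$. The entries are exact exponents of $p$.

| Regime | Scales | $\beta=0$ | $\beta=1/2$ | $\beta=1$ | $\beta=2$ | $\beta=3$ |
|---|---|---|---|---|---|---|
| (R1) | $J=\infty$ | 1/2 | 1 | 3/2 | 5/2 | 7/2 |
| | $J=2$ | 1/2 | 1 | 3/2 | 7/2 | 9/2 |
| | $J=1$ | 1/2 | 1 | 5/2 | 9/2 | 13/2 |
| (R2) | $J=\infty$ | 1 | 3/2 | 2 | 3 | 4 |
| | $J=2$ | 1 | 3/2 | 2 | 4 | 5 |
| | $J=1$ | 1 | 2 | 3 | 5 | 7 |

## 6 Conclusion and Discussion

We have determined the order of HSIC in high dimensions to arbitrary polynomial accuracy, without restricting the dependence between the two vectors. Within the class (2), a kernel with infinitely many scales never loses more than a constant factor at polynomial sample sizes. A kernel with finitely many scales can lose a power of the dimension, and (3) gives that power exactly.

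The results concern rates, not constants, and deterministic bandwidths of the order of the interpoint distances. The alternatives in Theorem 3 are adapted to the scales of the kernel, so they describe its worst case and need not be typical. When both dimensions diverge at different orders, Theorem 1 and Corollary 1 still apply, but we have not determined the analogue of (3).

# Supplement

## S.1 Notation and a Truncation Lemma

From now on we write $\mathbf z$ for $\mathbf z^*$, and drop the subscript $\mathbf z$ when it is clear. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. By (A2), $r\ge-r_0$ for a constant $r_0$.

For square integrable $f(\mathbf x_1,\mathbf x_2)$ and $g(\mathbf y_1,\mathbf y_2)$, let $\bar f$ and $\bar g$ be the doubly centered versions, and let $[f,g]=E(\bar f\bar g)$. Thus $\mathrm{HSIC}(\mathbf x,\mathbf y)=[K,L]$. Double centering is an orthogonal projection in $L^2$. It annihilates functions of one argument and has norm at most $4$ in $L^4$. The Cauchy-Schwarz inequality and the independence of the two copies give
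$$|[f,g]|\le\|f\|_2\|g\|_2,\qquad \big[\langle U(\mathbf x_1),U(\mathbf x_2)\rangle,\ \langle V(\mathbf y_1),V(\mathbf y_2)\rangle\big]=\|\mathrm{cov}(U,V)\|^2.\tag{S.1}$$

We also use the classical series (see Steinwart et al., 2006)
$$e^{-u\|\mathbf z_1-\mathbf z_2\|^2}=\sum_{c\ge0}\frac{(2u)^c}{c!}\,e^{-u\|\mathbf z_1\|^2}e^{-u\|\mathbf z_2\|^2}(\mathbf z_1^{\mathrm T}\mathbf z_2)^c .$$
Since $0\le1-e^{-ut}\le\min(1,u)(1+t)$, Fubini's theorem applies to (2), and
$$\mathrm{HSIC}(\mathbf x,\mathbf y)=\int\sum_{c\ge0}\frac{(2u)^c}{c!}\,\big\|\mathrm{cov}\{e^{-u\|\mathbf x\|^2}\mathbf x^{\otimes c},\psi(\mathbf y)\}\big\|^2\,\nu_{\mathbf x}(du).\tag{S.2}$$
If $L$ also has the form (2), this equals
$$\iint\sum_{c,c'\ge0}\frac{(2u)^c(2v)^{c'}}{c!\,c'!}\,\big\|\mathrm{cov}(e^{-u\|\mathbf x\|^2}\mathbf x^{\otimes c},\,e^{-v\|\mathbf y\|^2}\mathbf y^{\otimes c'})\big\|^2\,\nu_{\mathbf x}(du)\,\nu_{\mathbf y}(dv).\tag{S.3}$$

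**Lemma S.1.** *Let $\mathbf z$ satisfy (A1) and (A2), and let*
$$K_m=\sum_{(a,b,c)\in\mathcal T_m}w_{abc}\,r_1^a\,r_2^b\,(\mathbf z_1^{\mathrm T}\mathbf z_2)^c .$$

1. *We have $\|H_{\mathbf z}-\bar K_m\|_4\lesssim D^{-(m+1)/2}$ and $\|H_{\mathbf z}\|_2\asymp\|H_{\mathbf z}\|_4\asymp D^{-1/2}$.*
2. *We have $K_m=\mathbf P_m(\mathbf z_1)^{\mathrm T}\mathbf W\,\mathbf P_m(\mathbf z_2)$, where $\mathbf W$ is positive semidefinite with bounded eigenvalues. If $J\ge m$, the eigenvalues are also bounded away from zero.*

*Proof.* Let $\tau=2E\|\mathbf z\|^2$, which stays in a compact subset of $(0,\infty)$. For $i\ge1$,
$$(-1)^ik_0^{(i)}(t)=\int u^ie^{-ut}\,\nu(du),$$
which is finite, positive and decreasing on $(0,\infty)$. It follows that
$$\Big|k_0(t)-\sum_{i=0}^m\frac{k_0^{(i)}(\tau)}{i!}(t-\tau)^i\Big|\lesssim|t-\tau|^{m+1}\qquad\text{for all }t\ge0 .$$
For $t\ge\tau/2$ this is Taylor's theorem. For $t<\tau/2$ the left side is bounded and $|t-\tau|\ge\tau/2$.

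Take $t=\|\mathbf z_1-\mathbf z_2\|^2$, so that $t-\tau=r_1+r_2-2\mathbf z_1^{\mathrm T}\mathbf z_2$. By (A1), the remainder is $O(D^{-(m+1)/2})$ in $L^4$. The Taylor polynomial is the sum of $w_{abc}r_1^ar_2^b(\mathbf z_1^{\mathrm T}\mathbf z_2)^c$ over $a+b+c\le m$. Its terms outside $\mathcal T_m$ have $c=0$ and $ab=0$, so centering removes them. The terms of $K_m$ outside the Taylor polynomial have $a+b+c\ge m+1$, and they are $O(D^{-(m+1)/2})$ in $L^4$ by Hölder's inequality. This proves the first bound. For $m=1$ it gives $\|H_{\mathbf z}+2k_0'(\tau)\mathbf z_1^{\mathrm T}\mathbf z_2\|_4\lesssim D^{-1}$, and the orders of $H_{\mathbf z}$ follow from (A1).

The matrix $\mathbf W$ is block diagonal, with one block $(w_{abc})_{a,b}\otimes\mathbf I_{d^c}$ for each $c$. For real numbers $\alpha_a$,
$$\sum_{a,b}w_{abc}\,\alpha_a\alpha_b=\frac{2^c}{c!}\int u^c\Big\{\sum_a\frac{\alpha_a(-u)^a}{a!}\Big\}^2e^{-u\tau}\,\nu(du)\ge0 .$$
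The integral is finite because $a+c\ge1$. For each $c$, the index $a$ runs over at most $m$ consecutive integers. Hence the polynomial in braces has at most $m-1$ positive zeros unless all $\alpha_a$ vanish. If $J\ge m$, the quadratic form is therefore positive definite. The matrices $(w_{abc})_{a,b}$ have fixed size and are continuous in $\tau$, so the eigenvalue bounds are uniform. $\square$

## S.2 Proof of Proposition 1

Since $\mathrm{HSIC}(\mathbf z,\mathbf z)=\|H_{\mathbf z}\|_2^2$, the first statement follows from Lemma S.1.

Let $A_{ij}=H_{\mathbf x}(\mathbf x_i,\mathbf x_j)/\|H_{\mathbf x}\|_2$, and define $B_{ij}$ from $\mathbf y$ in the same way. Put $\theta=E(A_{12}B_{12})=\mathrm{hCorr}^2(\mathbf x,\mathbf y)$. The fourth moments of $A_{12}$ and $B_{12}$ are bounded. This follows from Lemma S.1, or for fixed $q$ from $EH_{\mathbf y}^4\le(E\|\psi\|^4)^2$.

Direct substitution shows that $\mathrm{HSIC}_n$ is unchanged when a function $h(\mathbf z_i)+h(\mathbf z_j)$ is added to either kernel. Hence
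$$\widehat\theta:=\frac{\mathrm{HSIC}_n(\mathbf x,\mathbf y)}{\|H_{\mathbf x}\|_2\|H_{\mathbf y}\|_2}=U_1-2U_2+U_3,$$
where $U_1,U_2,U_3$ are the averages of $A_{ij}B_{ij}$, $A_{ij}B_{ik}$ and $A_{ij}B_{kl}$ over distinct indices.

Multiply a summand of $U_2$ or $U_3$ by another summand of the same average. By centering, the product has mean zero unless both indices $j$ and $k$ of the first summand occur in the second. Such pairs form a fraction $O(n^{-2})$ of all pairs, and each has bounded mean by Hölder's inequality. Thus $EU_2^2+EU_3^2\lesssim n^{-2}$.

Taking the tensor product of the two normalized feature maps, write $A_{ij}B_{ij}=\langle Z_i,Z_j\rangle$ with independent copies $Z_i$. Let $\mu=EZ_1$, so that $\|\mu\|^2=\theta$. Then
$$E\langle Z_1,\mu\rangle^2\le\theta\,\|E(Z_1\otimes Z_1)\|=\theta\,\|A_{12}B_{12}\|_2\lesssim\theta .$$
Hoeffding's variance formula now gives $\mathrm{var}(U_1)\lesssim\theta/n+n^{-2}$. Therefore
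$$n\widehat\theta=n\theta+O_p\{(n\theta)^{1/2}+1\}.$$
The same argument for the pair $(\mathbf z,\mathbf z)$, where $\theta=1$, shows that $\mathrm{HSIC}_n(\mathbf z,\mathbf z)/\mathrm{HSIC}(\mathbf z,\mathbf z)\to1$ in probability. Hence $T_n\to\infty$ in probability if $n\theta\to\infty$, and $T_n=O_p(1)$ along any subsequence on which $n\theta$ is bounded. $\square$

## S.3 Proofs of Theorem 1 and Corollary 1

By (S.1) and Lemma S.1,
$$|[K,L]-[K_m,L]|\le\|H_{\mathbf x}-\bar K_m\|_2\,\|H_{\mathbf y}\|_2\lesssim n_0^{-1}D_{\mathbf x}^{-m/2}.$$
Moreover,
$$[K_m,L]=\big\|\mathbf W_{\mathbf x}^{1/2}\,\mathrm{cov}\{\mathbf P_m(\mathbf x),\psi(\mathbf y)\}\big\|^2=Q_m .$$
Part 1 follows from the eigenvalue bounds for $\mathbf W_{\mathbf x}$.

If $q\to\infty$, let $L_m$ be the corresponding truncation of $L$. Since $\|\bar K_m\|_2\lesssim D_{\mathbf x}^{-1/2}$, we have $|[K_m,L]-[K_m,L_m]|\lesssim n_0^{-1}D_{\mathbf y}^{-m/2}$. Also
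$$[K_m,L_m]=\big\|\mathbf W_{\mathbf x}^{1/2}\,\mathrm{cov}\{\mathbf P_m(\mathbf x),\mathbf P_m(\mathbf y)\}\,\mathbf W_{\mathbf y}^{1/2}\big\|^2=Q_m^* .$$
This proves part 2.

For Corollary 1, we first treat a kernel with $J<m$. Truncate the Gaussian series at $c=m$ for each atom $u$. Because $2|\mathbf z_1^{\mathrm T}\mathbf z_2|\le\|\mathbf z_1\|^2+\|\mathbf z_2\|^2$, the error is $\lesssim|\mathbf z_1^{\mathrm T}\mathbf z_2|^{m+1}$. Up to an additive constant, the truncated kernel is $\mathbf F_m(\mathbf z_1)^{\mathrm T}\mathbf W\,\mathbf F_m(\mathbf z_2)$, where $\mathbf W$ is diagonal with the positive entries $\nu(\{u\})(2u)^c/c!$. The argument above thus gives two-sided bounds in terms of $\mathbf F_m$ for every kernel, with the same remainders. Under the stated conditions on $n$, these remainders are $O(1)$ after multiplication by $n\,n_0$. Proposition 1 completes the proof. $\square$

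## S.4 Proof of Theorem 2

Let $D=p^\kappa$. Write $\mathcal H$ for $\mathrm{HSIC}(\mathbf x,\mathbf y)$ under $\nu$, and let $\mathcal E=n_0^2\mathcal H$. Define $\widetilde{\mathcal E}$ likewise under $\widetilde\nu$. By Proposition 1, $N(\nu)\asymp n_0/\mathcal E$ and $N(\widetilde\nu)\asymp n_0/\widetilde{\mathcal E}$. The hypothesis therefore reads $\widetilde{\mathcal E}\gtrsim D^{-\beta}$.

Let $M_m$ denote $\mathrm{MD}^2\{\mathbf P_m(\mathbf x)\mid\mathbf y\}$ in (R1), and $\|\mathrm{cov}\{\mathbf P_m(\mathbf x),\mathbf P_m(\mathbf y)\}\|^2$ in (R2). Since $n_0\lesssim D$, Theorem 1 gives
$$\widetilde{\mathcal E}\lesssim n_0^2M_m+D^{1-m/2}.\tag{S.4}$$
If $J=\infty$, it also gives $n_0^2M_m\lesssim\mathcal E+D^{1-m/2}$. Taking $m>2\beta+2$, we obtain $\widetilde{\mathcal E}\lesssim\mathcal E$. If $J<\infty$ and $\mathrm{supp}\,\widetilde\nu\subseteq\mathrm{supp}\,\nu$, then $\widetilde\nu$ is bounded by a multiple of $\nu$, and (S.2) or (S.3) gives the same conclusion. This proves part 1.

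For part 2, let $u_1<\cdots<u_J$ be the scales of $\nu$. We replace the powers of $r$ by a basis adapted to these scales, and then bound each resulting covariance in two ways.

**Step 1: the basis.** Given nodes $v_0,\ldots,v_a\ge0$, possibly repeated, let $g(r)$ be $(-1)^aa!$ times the divided difference of $u\mapsto e^{-ur}$ at these nodes. We use two standard facts (de Boor, 2005). First, $g$ is a linear combination of the functions $r^ie^{-vr}$, where $v$ is a node and $i$ is smaller than its multiplicity. Second, the Hermite-Genocchi formula gives
$$g(r)=r^a\,E_V(e^{-Vr}),\tag{S.5}$$
where $V$ is a convex combination of the nodes with weights uniform on the simplex.

For $c\ge1$, let $g_{a,c}$ use the first $a+1$ terms of the periodic sequence $u_1,\ldots,u_J,u_1,\ldots,u_J,\ldots$. For $c=0$, use the first $a+1$ terms of the same sequence preceded by a single $0$. For $(a,c)\in\mathcal I_m$, put
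$$\Phi_{a,c}(\mathbf z)=g_{a,c}(r)\,\mathbf z^{\otimes c},\qquad \ell(a,c)=\Big\lfloor\frac{a-1\{c=0\}}{J}\Big\rfloor .$$
Then $g_{a,c}$ is a combination of the functions $r^ie^{-u_jr}$ with $i\le\ell(a,c)$, and of a constant if $c=0$.

Expanding the exponential in (S.5) gives, uniformly in $r\ge-r_0$,
$$g_{a,c}(r)=r^a+\sum_{b=a+1}^{m-c}\alpha_{abc}\,r^b+O(|r|^{m-c+1}),$$
with fixed coefficients $\alpha_{abc}$. This system is triangular with unit diagonal. Inverting it expresses $r^a\mathbf z^{\otimes c}$ as a fixed linear combination of $\Phi_{a,c},\ldots,\Phi_{m-c,c}$, plus a term $\Delta(r)\mathbf z^{\otimes c}$ with $|\Delta(r)|\lesssim|r|^{m-c+1}$. By (A1),
$$\|\Delta(r_1)\Delta(r_2)(\mathbf z_1^{\mathrm T}\mathbf z_2)^c\|_2\lesssim D^{-(m-c+1)-c/2}\le D^{-m/2}.$$
By (S.1), every squared covariance involving such a term is $O(D^{-m/2})$. Hence (S.4) becomes
$$\widetilde{\mathcal E}\lesssim\sum n_0^2X+D^{2-m/2},\tag{S.6}$$
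where the sum has a bounded number of terms $X$, of the following form.

- In (R1), $X=\|\mathrm{cov}\{\Phi_{a,c}(\mathbf x),\psi(\mathbf y)\}\|^2$. We call $\ell=\ell(a,c)$ its level.
- In (R2), $X=\|\mathrm{cov}\{\Phi_{a,c}(\mathbf x),\Phi_{a',c'}(\mathbf y)\}\|^2$. Its level is $\ell=\ell(a,c)+\ell(a',c')$.

**Step 2: a bound for low levels.** All terms of (S.2) and (S.3) are nonnegative. So each squared covariance appearing there, for fixed powers and at atoms of $\nu$, is $\lesssim\mathcal H$.

Contracting $i$ pairs of indices maps $\mathbf z^{\otimes(c+2i)}$ to $\|\mathbf z\|^{2i}\mathbf z^{\otimes c}$, and this linear map has operator norm $d^{i/2}$. The function $r^ie^{-u_jr}$ is a combination, with bounded coefficients, of $\|\mathbf z\|^{2k}e^{-u_j\|\mathbf z\|^2}$ for $k\le i$. Constants do not affect covariances. Therefore
$$n_0^2X\lesssim p^{\ell}\,\mathcal E.\tag{S.7}$$

**Step 3: a bound for high levels.** For a scalar $U$ and a vector $\boldsymbol\xi$, the Cauchy-Schwarz inequality gives
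$$\|E(U\boldsymbol\xi)\|^2\le EU^2\,\|E(\boldsymbol\xi\boldsymbol\xi^{\mathrm T})\|_{\mathrm{op}}.\tag{S.8}$$
Let $\boldsymbol\Sigma_c=E\{\mathbf z^{\otimes c}(\mathbf z^{\otimes c})^{\mathrm T}\}$. Its operator norm equals $1$ for $c=0$, and is $O(D^{-1})$ for $c=1$ by (A3). For $c\ge2$ it is at most $\|\boldsymbol\Sigma_c\|=\|(\mathbf z_1^{\mathrm T}\mathbf z_2)^c\|_2\lesssim D^{-1}$. In all cases,
$$D^{-a}\,\|\boldsymbol\Sigma_c\|_{\mathrm{op}}\lesssim D^{-1-J\ell(a,c)}.\tag{S.9}$$
Also $|g_{a,c}(r)|\lesssim|r|^a$ by (S.5).

In (R1), apply (S.8) to each coordinate of $\psi$ and sum. This gives
$$X\le\|\boldsymbol\Sigma_c\|_{\mathrm{op}}\,E\{g_{a,c}^2(r)\|\psi(\mathbf y)\|^2\}\lesssim D^{-1-J\ell}.$$

In (R2), abbreviate the two features by $\Phi$ and $\Phi'$. By (S.8) and (S.9), $\|E\Phi\|^2\|E\Phi'\|^2\lesssim D^{-2-J\ell}$. To bound $E(\Phi\otimes\Phi')$, write $\Phi=h\boldsymbol\xi$, where
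$$(h,\boldsymbol\xi)=\begin{cases}\big(g_{a,c}(r)\,e^{u_1r/2},\ e^{-u_1r/2}\,\mathbf x^{\otimes c}\big)&\text{if }c\ge1,\\ \big(g_{a,0}(r),\ 1\big)&\text{if }c=0,\end{cases}$$
and write $\Phi'=h'\boldsymbol\xi'$ in the same way. For $c\ge1$ we have $V\ge u_1$ in (S.5), so $|h|\lesssim|r|^a$ in both cases. Thus $E(hh')^2\lesssim D^{-a-a'}$.

The second moment matrix of $\boldsymbol\xi\otimes\boldsymbol\xi'$ differs from $E(\boldsymbol\xi\boldsymbol\xi^{\mathrm T})\otimes E(\boldsymbol\xi'\boldsymbol\xi'^{\mathrm T})$ by a matrix of Frobenius norm
$$\|\mathrm{cov}(\boldsymbol\xi\otimes\boldsymbol\xi,\ \boldsymbol\xi'\otimes\boldsymbol\xi')\| .$$
This norm is zero if $cc'=0$. Otherwise $\boldsymbol\xi\otimes\boldsymbol\xi=e^{-u_1r}\mathbf x^{\otimes2c}$, and similarly for $\boldsymbol\xi'$, so the norm is $\lesssim\mathcal H^{1/2}$ by (S.3). Moreover $\|E(\boldsymbol\xi\boldsymbol\xi^{\mathrm T})\|_{\mathrm{op}}\lesssim\|\boldsymbol\Sigma_c\|_{\mathrm{op}}$ and $a+a'\ge J\ell$. By (S.8) and (S.9),
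$$X\lesssim D^{-J\ell}\,(D^{-2}+\mathcal H^{1/2}).$$
With $\chi=0$ in (R1) and $\chi=1$ in (R2), both bounds read
$$n_0^2X\lesssim D^{-J\ell}\,(1+\chi D\,\mathcal E^{1/2}).\tag{S.10}$$

**Step 4: conclusion.** Let $I=\lfloor\beta/J\rfloor$ and $A=J(I+1)$, so that $A>\beta$. Take $m=2A+4$. In (S.6), use (S.7) for the levels $\ell\le I$ and (S.10) for the others. Then
$$\widetilde{\mathcal E}\lesssim p^I\mathcal E+\chi D^{1-A}\mathcal E^{1/2}+D^{-A}.\tag{S.11}$$
The last term is $o(\widetilde{\mathcal E})$ by hypothesis. If $A\ge2$, then $D^{1-A}\mathcal E^{1/2}\le\mathcal E+D^{2-2A}\le\mathcal E+D^{-A}$. Hence $\widetilde{\mathcal E}\lesssim p^I\mathcal E$ whenever $\chi=0$ or $A\ge2$.

The remaining case is (R2) with $J=1$ and $\beta<1$. There (S.11) gives $\widetilde{\mathcal E}\lesssim\mathcal E+\mathcal E^{1/2}$, and so
$$\mathcal E\gtrsim\min(\widetilde{\mathcal E},\widetilde{\mathcal E}^2)\gtrsim p^{-\kappa\beta}\,\widetilde{\mathcal E}.$$
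These are the bounds in (3). $\square$

## S.5 Proof of Theorem 3

We keep the notation of Section S.4. By Theorem 2, it suffices to construct distributions with
$$\widetilde{\mathcal E}\asymp D^{-\beta}\qquad\text{and}\qquad\mathcal E\lesssim p^{-\lambda(\beta)}\,\widetilde{\mathcal E}.$$
By the assumption on the supports, there is a compact interval $S\subset(0,\infty)$ that contains no $u_j$ and has $\widetilde\nu(S)>0$.

Let $d_0=\lceil p^\kappa\rceil$. Let $R\ge0$ satisfy $R^2\sim\chi_p^2/\gamma_{\mathbf x}^2$ if $\kappa=1$, and $R^2\sim\chi^2_{d_0}/d_0$ if $\kappa<1$. Put $R_0=(ER^2)^{1/2}$, $t=R^2-R_0^2$ and $\rho=D^{1/2}t$. Then $R_0\asymp1$, every moment of $\rho$ is bounded, and $\rho$ converges in distribution to a nondegenerate normal variable $Z$. We need two lemmas on functions of $R$.

**Lemma S.2.** *Let $h_0,\ldots,h_s$ be integrable functions of $R$, depending on $p$, that converge jointly in distribution to $(1,Z,\ldots,Z^s)$. Then there is $f=f(R)$ with $|f|\le1$, $E(fh_a)=0$ for $a<s$, and $E(fh_s)\gtrsim1$.*

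*Proof.* By the Hahn-Banach theorem, some $f$ with $|f|\le1$ annihilates $h_0,\ldots,h_{s-1}$ and has $E(fh_s)$ equal to the $L^1$ distance from $h_s$ to their span. Suppose this distance tends to zero along a subsequence. Then there are unit vectors $\boldsymbol\alpha^{(p)}$ with $E|\sum_a\alpha^{(p)}_ah_a|\to0$. Along a further subsequence they converge to a unit vector $\boldsymbol\alpha$, and $\sum_a\alpha_aZ^a=0$ almost surely. This is impossible. $\square$

For bounded $f$ and $u>0$, define
$$\mathcal S_u(f)=\sum_{c\ge0}\frac{(2u)^c}{c!}\{E(fR^ce^{-uR^2})\}^2=E\{f(R_1)f(R_2)e^{-u(R_1-R_2)^2}\}.$$
In particular, $\mathcal S_u(1)\le1$.

**Lemma S.3.** *Let $s\ge1$ and $|f|\le1$, and suppose that $|E(ft^a)|\lesssim D^{-s/2}$ for $0\le a<s$. Then $\mathcal S_u(f)\lesssim D^{-s}$ for each fixed $u>0$.*

*Proof.* For real $\zeta$, expand $\exp\{\mathrm i\zeta(R_0^2+t)^{1/2}\}$ in $t$ to order $s-1$. The coefficients are $\lesssim(1+|\zeta|)^s$, and the remainder is $\lesssim(1+|\zeta|)^s|t|^s$. The remainder bound follows from Taylor's theorem for $t\ge-R_0^2/2$, and from boundedness for $-R_0^2\le t<-R_0^2/2$. Thus $|E(fe^{\mathrm i\zeta R})|\lesssim(1+|\zeta|)^sD^{-s/2}$. Finally, $\mathcal S_u(f)$ is the average of $|E(fe^{\mathrm i\zeta R})|^2$ over $\zeta\sim N(0,2u)$. $\square$

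**The second case of (3).** Let $\mathbf x=(R\boldsymbol\omega,\mathbf e)$, where $R$, $\boldsymbol\omega$ and $\mathbf e$ are independent and $\boldsymbol\omega$ is uniform on the unit sphere of $\mathbb R^k$. If $\kappa=1$, take $k=p$ and omit $\mathbf e$, which gives the rescaled standard normal vector. If $\kappa<1$, take $k=p-d_0$ and $\mathbf e\sim N(\mathbf 0,\mathbf I_{d_0}/d_0)$. The usual moment bounds for chi-squared variables and spherical coordinates give (A1). The covariance eigenvalues are $R_0^2/k$ and, if $\kappa<1$, $1/d_0$, which gives (A3).

For a bounded centered $f=f(R)$, let $\mathcal Q_\nu(f)=E\{f(R_1)f(R_2)K(\mathbf x_1,\mathbf x_2)\}$. The Gaussian series gives
$$\mathcal Q_\nu(f)=\int\pi(u)\sum_{c\ \mathrm{even}}\frac{(2u)^c}{c!}\{E(fR^ce^{-uR^2})\}^2\,E(\boldsymbol\omega_1^{\mathrm T}\boldsymbol\omega_2)^c\,\nu(du),\tag{S.12}$$
where $\pi(u)=E\exp(-u\|\mathbf e_1-\mathbf e_2\|^2)$ lies in $[e^{-2u},1]$ by Jensen's inequality. The same formula holds for $\widetilde\nu$.

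Fix an integer $I\ge0$ and let $s=IJ+1$. The functions $g_{0,0}=1,g_{1,0},\ldots,g_{s-1,0}$ of Section S.4 are linearly independent by (S.5). They therefore span the $s$-dimensional space generated by $1$ and the functions $t^ie^{-u_jt}$ with $i<I$. Apply Lemma S.2 with $h_a=D^{a/2}g_{a,0}(t)$ for $a<s$ and $h_s=\rho^s$; the required convergence follows from (S.5). Call the resulting function $f_I$. We claim that
$$\mathcal Q_{\widetilde\nu}(f_I)\gtrsim D^{-s}\qquad\text{and}\qquad\mathcal Q_\nu(f_I)\lesssim p^{-I}D^{-s}.\tag{S.13}$$

For the first bound, interpolate $u\mapsto e^{-ut}$ at the node $0$ and at each $u_j$ repeated $I$ times. By Newton's formula, $e^{-ut}$ is a combination of $g_{0,0}(t),\ldots,g_{s-1,0}(t)$ plus
$$\frac{(-1)^s}{s!}\,u\prod_{j=1}^J(u-u_j)^I\;t^s\,E_V(e^{-Vt}),$$
where $V$ is as in (S.5), for these nodes together with $u$. Uniformly in $u\in S$, we obtain
$$|E(f_Ie^{-ut})|\gtrsim D^{-s/2}\,|E(f_I\rho^s)+O(D^{-1/2})|\gtrsim D^{-s/2}.$$
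The term $c=0$ of (S.12), integrated over $S$ against $\widetilde\nu$, gives the first bound.

For the second bound, the terms of (S.12) with $c<2I$ vanish at every $u_j$ by the choice of $f_I$. For even $c\ge2I$, we have $E(\boldsymbol\omega_1^{\mathrm T}\boldsymbol\omega_2)^c\le E(\boldsymbol\omega_1^{\mathrm T}\boldsymbol\omega_2)^{2I}\lesssim p^{-I}$. Hence
$$\mathcal Q_\nu(f_I)\lesssim p^{-I}\sum_{j=1}^J\mathcal S_{u_j}(f_I).$$
By the triangular inversion used in Step 1 of Section S.4, each $t^a$ with $a<s$ is a combination of $g_{a,0},\ldots,g_{s-1,0}$ up to $O(|t|^s)$. Thus $|E(f_It^a)|\lesssim D^{-s/2}$, and Lemma S.3 completes the proof of (S.13).

Now take $I=\lfloor\beta/J\rfloor$. For $0<\eta\le1$, let $(\mathbf x,\mathbf y)$ have density $1+\eta f_I(R)G(\mathbf y)$ with respect to the product of the marginals, where $G$ is chosen as follows.

- In (R1), $G$ is a fixed centered function with $|G|\le1$ and $E(G\psi)\ne0$. It exists because $\psi$ is centered and not almost surely zero.
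- In (R2), $\mathbf y$ has the distribution of $\mathbf x$, and $G$ is the function $f_0$ evaluated at the radius $R$ belonging to $\mathbf y$.

The marginals are preserved, because $f_I$ and $G$ are centered. By (S.1),
$$\mathcal H=\eta^2\,\mathcal Q_\nu(f_I)\,\|E(G\psi)\|^2,$$
and likewise under $\widetilde\nu$. In (R1), the last factor is a positive constant. In (R2), (S.13) with $I=0$ shows that it is $\gtrsim D^{-1}$ under $\widetilde\nu$ and $\lesssim D^{-1}$ under $\nu$. In both regimes,
$$\widetilde{\mathcal E}\gtrsim\eta^2D^{-IJ}\qquad\text{and}\qquad\mathcal E\lesssim\eta^2p^{-I}D^{-IJ}\lesssim p^{-I}\,\widetilde{\mathcal E}.$$
Since $IJ\le\beta$ and $\widetilde{\mathcal E}$ is proportional to $\eta^2$, we can choose $\eta\le1$ so that $\widetilde{\mathcal E}\asymp D^{-\beta}$.

**The first case of (3).** Here $J=1$, $\beta<1$ and $q=p$. We construct both vectors in $\mathbb R^{d_0}$, and append zero coordinates if $\kappa<1$. Let $\delta=D^{-\beta/2}/2$. Let the unit vectors $(\boldsymbol\omega,\boldsymbol\omega')$ have the Poisson kernel
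$$\frac{1-\delta^2}{\|\boldsymbol\omega'-\delta\boldsymbol\omega\|^{d_0}}$$
as their density with respect to the product of the uniform distributions. Both marginals are uniform. By the Poisson integral formula, $E\{Y(\boldsymbol\omega')\mid\boldsymbol\omega\}=\delta^kY(\boldsymbol\omega)$ for every spherical harmonic $Y$ of degree $k$.

Let $\{Y_{k,i}:i\le n_k\}$ be an orthonormal basis of the harmonics of degree $k$. The expansion in zonal harmonics (Stein & Weiss, 1971, Chapter IV) gives
$$(\boldsymbol\omega_1^{\mathrm T}\boldsymbol\omega_2)^c=\sum_k b_{c,k}\sum_iY_{k,i}(\boldsymbol\omega_1)Y_{k,i}(\boldsymbol\omega_2),$$
where $b_{c,k}=0$ unless $c-k$ is even and nonnegative. Put $\sigma_c^2=\sum_kn_kb_{c,k}^2=E(\boldsymbol\omega_1^{\mathrm T}\boldsymbol\omega_2)^{2c}$. The sequence $\sigma_c$ is nonincreasing, and $\sigma_c\lesssim D^{-c/2}$ for $c\le3$. By (S.1),
$$\Gamma_{c,c'}:=\|\mathrm{cov}(\boldsymbol\omega^{\otimes c},\boldsymbol\omega'^{\otimes c'})\|^2=\sum_{k\ge1}n_k\,b_{c,k}\,b_{c',k}\,\delta^{2k}.$$
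This vanishes if $cc'=0$ or $c-c'$ is odd. By the Cauchy-Schwarz inequality, uniformly in $c$ and $c'$,
$$\Gamma_{c,c'}\le\begin{cases}\delta^4\sigma_2^2\lesssim\delta^4D^{-2}&\text{if }c,c'\text{ are even},\\ \delta^2\sigma_3\sigma_1\lesssim\delta^2D^{-2}&\text{if }c,c'\text{ are odd and }c\ge3.\end{cases}\tag{S.14}$$
Also $\Gamma_{1,1}=\delta^2/d_0$, because $E(\boldsymbol\omega\boldsymbol\omega'^{\mathrm T})=\delta\,\mathbf I_{d_0}/d_0$.

Apply Lemma S.2 with $s=1$, $h_0=Re^{-u_1t}/R_0$ and $h_1=R\rho/R_0$, and call the resulting function $f$. Then $|Ef|\le E|1-h_0|\lesssim D^{-1/2}$, so Lemma S.3 gives $\mathcal S_{u_1}(f)\lesssim D^{-1}$.

Let $\varepsilon\in\{-1,1\}$ satisfy $E(\varepsilon\mid R)=f(R)$, and let $R'$ be a copy of $R$. Take $(R,\varepsilon)$, $R'$ and $(\boldsymbol\omega,\boldsymbol\omega')$ independent, and set
$$\mathbf x=R\boldsymbol\omega,\qquad\mathbf y=\varepsilon R'\boldsymbol\omega'.$$
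Both vectors have the same spherical normal distribution in $\mathbb R^{d_0}$, so (A1)–(A3) hold. The squared covariance in (S.3) equals
$$\{E(\varepsilon^{c'}R^ce^{-uR^2})\}^2\,\{E(R^{c'}e^{-vR^2})\}^2\,\Gamma_{c,c'}.$$
Under $\nu$ we have $u=v=u_1$. The terms with $c=1$ vanish, because $E(fh_0)=0$. Summing the others with (S.14), and using $\delta^2\gtrsim D^{-1}$, gives
$$\mathcal E\lesssim\delta^4\,\mathcal S_{u_1}(1)^2+\delta^2\,\mathcal S_{u_1}(f)\,\mathcal S_{u_1}(1)\lesssim\delta^4+\delta^2D^{-1}\lesssim\delta^4 .$$

Under $\widetilde\nu$, keep only the term $c=c'=1$ and the region $u,v\in S$. Uniformly on $S$, we have $E(Re^{-vR^2})\gtrsim1$ and
$$E(fRe^{-ut})=E\{fR(e^{-ut}-e^{-u_1t})\}=(u_1-u)\,D^{-1/2}E(fR\rho)+O(D^{-1}).$$
The right side has absolute value $\gtrsim D^{-1/2}$. Hence $\widetilde{\mathcal E}\gtrsim D^2\cdot D^{-1}\cdot\delta^2/d_0\asymp\delta^2$. Conversely, (S.11) with $I=0$ and $A=1$ gives $\widetilde{\mathcal E}\lesssim\delta^4+\delta^2+D^{-1}\lesssim\delta^2$. Therefore $\widetilde{\mathcal E}\asymp D^{-\beta}$ and $\mathcal E\lesssim p^{-\kappa\beta}\,\widetilde{\mathcal E}$, which completes the proof. $\square$
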